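# PERMUTATION TESTS WITH TWO-SIDED TRUNCATION: UNDER THE NULL HYPOTHESIS THE SWITCH CHAIN MIXES IN TIME POLYNOMIAL IN THE POPULATION SIZE

Claude

*Autonomous unpublished manuscript*

To test independence with interval-truncated data, Diaconis, Graham and Holmes proposed a walk by random transpositions on the permitted pairings. They conjectured that it mixes rapidly, but specially built matrices make it exponentially slow. We analyze the walk on data generated by the null hypothesis itself. For every law $\mu$ on the line and all truncation intervals $I_1,\dots,I_n$ of positive measure, the expected relaxation time is at most $8n^{11}N$. Here $N=\sum 1/\mu(I_i)$ measures the population before truncation, and its first power is best possible. The proof rests on a bound, valid for every interval matrix with positive permanent, in terms of the last two rook numbers. A polynomial bound also holds under the null for biased sampling with unimodal weights. Finally, for independent draws from a fixed null population, Kendall's tau has a normal (possibly degenerate) permutation limit, which the lazy walk reaches in any number of steps growing faster than $n$.

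*AMS subject classifications:* 60J10, 62G10, 05A05.

*Keywords and phrases:* Truncated data, permutation test, switch chain, rook numbers, Stein's method.

## 1 Introduction

A permutation test for truncated data may use only those pairings that could have been observed. Sampling such pairings calls for a Markov chain, and so for a bound on its running time. This paper gives one for arbitrary truncation to intervals.

Let $A$ be a zero-one matrix of dimension $n\ge2$, and let

$$S_A=\{\pi: A_{i\pi(i)}=1\text{ for all }i\}$$

be the set of permitted permutations. Call $A$ an *interval matrix* if the ones in each row are consecutive. The *switch chain* picks two rows at random and exchanges their columns, provided the result lies in $S_A$. Its Dirichlet form and relaxation time are

$$\mathcal E(f)=\frac{1}{n(n-1)|S_A|}\sum_{(\eta,\eta')}\big(f(\eta)-f(\eta')\big)^2,\qquad t_{\rm rel}=\sup_f\frac{\operatorname{Var}f}{\mathcal E(f)}.\tag{1.1}$$

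The sum runs over ordered pairs in $S_A$ that differ by a switch, and the variance is under the uniform law. The supremum is over nonconstant $f$, with $t_{\rm rel}=0$ if $|S_A|=1$. The *lazy* chain holds with probability $1/2$ at each step. From any start, it is within $\varepsilon$ of uniform in total variation after $t_{\rm rel}(n\log n+2\log(1/\varepsilon))$ steps (Diaconis and Stroock, 1991).

Diaconis, Graham and Holmes (2001) proved that the chain is connected for interval matrices and conjectured that order $n^2\log n$ steps suffice. Matthews (2008) and Blumberg (2012) found interval matrices that need exponential time. Later work has therefore placed extra conditions on the intervals.

In the statistical problem, however, $A$ is random. A pair $(X,Y)$ is seen only if $Y$ falls in a known real interval $I(X)$. Condition on $X_1,\dots,X_n$ and write $I_i=I(X_i)$. The null hypothesis of quasi-independence says that, for some probability $\mu$ with all $\mu(I_i)>0$,

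$$Y_1,\dots,Y_n\text{ are independent and }Y_i\text{ has law }\mu(\,\cdot\mid I_i).\tag{1.2}$$

The test uses $A_{ij}=1\{Y_j\in I_i\}$, which is an interval matrix once the columns are sorted by value. Put

$$N=\sum_{i=1}^n\frac1{\mu(I_i)}.$$

This is the inverse-probability estimate of the size of the population before truncation, and $N\ge n$. If the data are drawn from a population in which $X$ and $Y\sim\mu$ are independent and a fraction $\alpha$ is observable, then $EN\le n/\alpha$.

**Theorem 1.1** *Under (1.2), for every $\mu$ and all intervals $I_1,\dots,I_n$,*

$$E\,t_{\rm rel}\le 8n^{11}N.$$

*So with probability at least $1-\delta$ over the data, the lazy chain is within $\varepsilon$ of uniform, from every start, after $8\delta^{-1}n^{11}N(n\log n+2\log(1/\varepsilon))$ steps.*

The intervals may be nested in any way, $\mu$ may have atoms, and both may change with $n$. The theorem follows from a deterministic bound. Let $R_k$ be the number of ways to place $k$ non-attacking rooks on the ones of $A$, so that $R_n=|S_A|$ is the permanent.

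**Theorem 1.2** *For every interval matrix with $R_n>0$,*

$$t_{\rm rel}\le 8n^{11}\,R_{n-1}/R_n .$$

The dependence on $N$ cannot be improved.

**Theorem 1.3** *There are constants $c,C>0$ such that, for all positive integers with $Ck^7\le n\le 2^k$, some model (1.2) has $N\le C2^k$ and*

$$P\{t_{\rm rel}\ge c\,n^22^k\}\ge 1/2.$$

Taking $n$ of order $k^7$ rules out every bound $O(n^aN^b)$ with $b<1$. Taking $n=2^k$ shows that the rate $n^2\log n$ can fail under the null even when $N=O(n)$. The best power of $n$ in Theorem 1.1 lies between 2 and 11, and we do not determine it.

Section 2 reviews earlier work and deduces Theorem 1.1 from Theorem 1.2. Section 3 proves Theorems 1.2 and 1.3. Section 4 replaces intervals by unimodal selection probabilities. Section 5 treats Kendall's tau for a fixed population, where far shorter runs suffice.

## 2 Rook numbers

### 2.1 Earlier work

Exact enumeration of $S_A$ is #P-complete for interval matrices (Liu and Meng, 2026). Jerrum and Sinclair (1989) sample from $S_A$, for general $A$, in time polynomial in $n$ and $R_{n-1}/R_n$. Jerrum, Sinclair and Vigoda (2004) remove the dependence on this ratio. Both use chains that pass through incomplete matchings, so their results do not cover the switch chain. Indeed, for $3\times3$ derangements the ratio is $9/2$ and the switch chain is disconnected. Theorem 1.2 shows that for interval matrices the Jerrum–Sinclair ratio does control the switch chain. Erdős et al. (2022) have a result in this spirit for graphs with given degrees.

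For the switch chain itself, Hanlon (1996) found the eigenvalues under one-sided truncation. Blumberg (2012) proved polynomial mixing when the row sums are bounded. The closest work is that of Dyer, Jerrum and Müller (2017). They obtain mixing time $O(n^7\log n)$ for *monotone* matrices, in which both endpoints of the intervals are nondecreasing. Dyer and Müller (2019) extend this to a class of nonbipartite graphs. Kortchemski, Bušić and Massoulié (2026) prove cutoff for the table of counts when there is a fixed finite set of row and column types, under irreducibility conditions.

We use two ideas from this literature. One is the Jerrum–Sinclair encoding of a pair of matchings by a complementary matching. The other is the mountain climbing argument, used for matchings by Bhatnagar et al. (2008) and by Dyer, Jerrum and Müller (2017). The new difficulty is that a long interval may contain many short ones. It is handled in Case 2 of Lemma 3.1.

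### 2.2 The rook ratio under the null hypothesis

For use in Section 4, we allow weights. For a nonnegative matrix, let the weight $\omega$ of a multiset of cells be the product of its entries. Let $R_k$ be the total weight of the non-attacking sets of $k$ cells.

**Lemma 2.1** *Let $w_1,\dots,w_n$ be measurable functions with values in $[0,1]$ and $\alpha_i=\int w_i\,d\mu>0$. Let the $Y_i$ be independent with laws $w_i\,d\mu/\alpha_i$. Put $A_{ij}=w_i(Y_j)$ and $N=\sum1/\alpha_i$. Then, for $1\le k\le n$,*

$$E\,\frac{R_{n-k}}{R_n}\le\frac{N^k}{(k!)^2}.$$

**Proof** The data have density $\prod_i w_i(y_i)/\alpha_i$ with respect to $\mu^n$. Its average over reorderings of $y$ is $R_n(y)/(n!\prod\alpha_i)$. The ratio $R_{n-k}/R_n$ is symmetric in the data, and $R_n>0$ almost surely. Hence

$$E\,\frac{R_{n-k}}{R_n}=\frac1{n!\prod\alpha_i}\int_{\{R_n>0\}}R_{n-k}\,d\mu^n .$$

For each set $T$ of $k$ rows, there are $n!/k!$ non-attacking sets of cells that omit exactly those rows. The weight of each has integral $\prod_{i\notin T}\alpha_i$ over the whole space. So the expectation is at most $\frac1{k!}\sum_{|T|=k}\prod_{i\in T}\alpha_i^{-1}\le N^k/(k!)^2$. ∎

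With $w_i=1_{I_i}$ and $k=1$, the lemma and Theorem 1.2 give the first claim of Theorem 1.1. Markov's inequality gives the second.

**Remark 2.1** The proof is the usual change of measure for a planted model: the null produces a matrix with probability proportional to its permanent. Some control survives under nearby alternatives. If the law of $(Y_1,\dots,Y_n)$ has Kullback–Leibler divergence $D$ from (1.2), the entropy inequality gives $E\log(R_{n-1}/R_n)\le D+\log N$.

**Remark 2.2** A small ratio is sufficient for rapid mixing but not necessary. A triangular matrix of ones has $R_{n-1}/R_n=2^n-1$ and a single permitted permutation. In particular, Theorem 1.2 does not contain the theorem for monotone matrices.

## 3 Two-sided restrictions

### 3.1 Moving around a circuit

Two permutations differ on a collection of disjoint circuits. A *circuit* consists of $m\ge2$ rows, renamed $1,\dots,m$, and distinct columns $c_0,\dots,c_{m-1}$, with $c_m=c_0$. Row $s$ must travel from its *origin* $c_{s-1}$ to its *destination* $c_s$. These two columns are its *ends*, and the closed real interval $J_s$ between them is its *span*.

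A *placement* is a bijection $\eta$ from these rows to these columns with $\eta(s)\in J_s$ for all $s$. A *move* is a switch from one placement to another. In an interval matrix that permits all the ends, every placement is permitted. A row is *in transit* if it sits at neither of its ends.

Let $H$ be the set of the $2m$ cells $(s,c_{s-1})$ and $(s,c_s)$. An *exchange* in a multiset of cells is a replacement

$$(i,j'),(i',j)\ \longrightarrow\ (i,j),(i',j'),\qquad j\in J_i,\ j'\in J_{i'}.$$

It preserves the number of cells in each row and each column.

**Lemma 3.1** *All rows can be taken from their origins to their destinations in at most $m^3/2$ moves, with the following property. In each move, one of the two switched rows, called the runner $r$, is such that the placement before the move and the placement after it each satisfy:*

*(a) at most three rows other than $r$ are in transit;*

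*(b) at most three exchanges turn $H$ into a multiset containing all cells of the placement outside row $r$.*

**Proof** We use two operations repeatedly.

Suppose rows $g_1,\dots,g_k,r$ sit at columns $y_0,\dots,y_{k-1},y_k$. Suppose also that $y_a\in J_{g_a}$ for $1\le a\le k$, and that $y_0,\dots,y_k\in J_r$. Switching $r$ with $g_k,\dots,g_1$ in turn is then a sequence of moves. It puts each $g_a$ at $y_a$ and $r$ at $y_0$. Call this a *slide* of $r$.

If row $i$ is in transit at column $j$, a *repair* of $i$ is an exchange that creates $(i,j)$. It removes another cell of row $i$ and another cell of column $j$. Neither belongs to the placement. So, given (a), property (b) follows once the rows in transit other than $r$ have been repaired in succession.

*Stations and links.* Number the circuit so that $c_0$ is the smallest column, and let $c_p$ be the largest. Let $h:[0,p]\to\mathbb R$ interpolate $h(s)=c_s$ linearly. A *station* is a pair $(\theta,\ell)$ with $\theta\in[0,p]$, $\ell\in\{p,\dots,m\}$ and $h(\theta)=c_\ell$. Put $s=\max(1,\lceil\theta\rceil)$. The station defines a placement $\eta_{s,\ell}$ in which

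- row $s$ sits at $c_\ell$;
- rows $s+1,\dots,\ell$ sit at their origins;
- all other rows sit at their destinations.

The only station with $\ell=m$ is $(0,m)$, and it gives the initial placement. The only station with $\ell=p$ is $(p,p)$, and it gives the final placement.

For $p<t\le m$, consider the set of $\theta$ for which $h(\theta)$ is interior to $J_t$. Each component is an open interval $(\theta,\theta')$. Its endpoints give stations $(\theta,\ell)$ and $(\theta',\ell')$ with $\ell,\ell'\in\{t-1,t\}$. Join these two stations by a *link*.

At a station with $p<\ell<m$, the number $\theta$ is not an integer, so $h$ crosses the level $c_\ell$ there. That station therefore has exactly two links, one for $t=\ell$ and one for $t=\ell+1$. The stations $(0,m)$ and $(p,p)$ have one link each, so a path of links joins them. There are at most $p(m-p-1)+2$ stations, so this path has at most $m^2/4$ links.

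It remains to realize each link by at most $2m$ moves. The required property is unchanged by reversing moves, so we may go from $\theta$ to $\theta'>\theta$. Let $s\le s'$ be the corresponding rows. Put $u=c_\ell$ and let $v$ be the other end of row $t$. At the start, row $t$ sits at $v$, and rows $s,s+1,\dots,s'$ sit at

$$u,\ c_s,\ \dots,\ c_{s'-1}.\tag{3.3}$$

The columns $c_s,\dots,c_{s'-1}$ lie strictly between $u$ and $v$.

**Case 1: $\ell'\ne\ell$.** If $s=s'$, switch $s$ and $t$, with $s$ as the runner. No other row is in transit.

If $s<s'$, slide the runner $t$ past $s',\dots,s$. This puts $s'$ at $v$ and $t$ at $u$, and gives $\eta_{s',\ell'}$. Besides $t$, only $s$ (at $u$) and $s'$ (at $v$) can be in transit. Their repairs use four distinct cells of $H$:

$$(s,c_s),(t,u)\to(s,u),(t,c_s),\qquad (s',c_{s'-1}),(t,v)\to(s',v),(t,c_{s'-1}).$$

**Case 2: $\ell'=\ell$.** Now $s<s'$ and $p<\ell<m$. Call $s,\dots,s'$ the *loop rows*. Each must advance one place in the cyclic list (3.3), and all other rows must finish where they began. Row $t$ spans the list, but it sits at $v$, which no loop row can reach. We fetch a spanning row, use it to turn the loop, and send it back.

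The argument for this case is unaffected by reflecting the line, so assume $u<v$. Put $w=\max(c_s,\dots,c_{s'-1})$. Then $c_{s-1}$ and $c_{s'}$ lie below $u$, and $u<w<v$.

Define a *track* of rows $g_1,g_2,\dots$ and columns $x_0,x_1,\dots$ as follows.

- If $\ell=t$, the rows are $s'+1,\dots,t$ and the columns are $c_{s'},\dots,c_t$.
- If $\ell=t-1$, the rows are $s-1,\dots,1,m,\dots,t$ and the columns are $c_{s-1},\dots,c_0=c_m,\dots,c_{t-1}$.

In both cases $g_i$ is not a loop row, has ends $x_{i-1},x_i$, and sits at $x_{i-1}$. Also $x_0<u$. The loop rows whose spans lie inside $[x_0,w]$ cover that interval, because they include a path through $x_0$ and all of $c_s,\dots,c_{s'-1}$.

Let $r=g_{b+1}$ be the first row on the track whose span contains $[u,w]$. It exists because the last row is $t$. Let $a$ be the largest index with $a\le b$ and $x_a\in[x_0,w]$, and put $z=x_a$. A track row sits at $z$, so $z$ is not in the list (3.3).

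*Step 1: bring $r$ to $z$.* If $a=b$, it is already there. Otherwise $x_{a+1},\dots,x_b$ lie outside $[x_0,w]$. They are all on one side of it, since no row before $r$ spans $[u,w]$.

We check that $z\in J_r$. If these columns are below $x_0$, then $z\in[x_b,w]\subset J_r$. If they are above $w$, then $z>u$, because $g_{a+1}$ does not span $[u,w]$. So $z\in[u,w]\subset J_r$.

Let $e$ be the first index in $\{a+1,\dots,b\}$ for which $x_e$ is at least as far from $z$ as $x_b$ is. Then $x_b\in J_{g_e}$. The columns $x_a,\dots,x_{e-1}$ lie between $z$ and $x_b$, hence in $J_r$. So $r$ can slide past $g_e,\dots,g_{a+1}$. This puts $r$ at $z$ and $g_e$ at $x_b$. Each other row involved goes to its other end.

*Step 2: turn the loop.* Choose a loop row $q$ with $z\in J_q\subset[x_0,w]$, and switch $r$ with $q$. Slide $r$ backwards around the list (3.3), past all the other loop rows. This is allowed because the list lies in $[u,w]\subset J_r$. Each of those rows advances one place, and $r$ arrives at the column intended for $q$. Switch $r$ and $q$ again. The loop has now turned and $r$ is back at $z$.

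*Step 3: reverse Step 1.*

These steps take at most $2m$ moves, all involving $r$. Besides $r$, only three rows can be in transit, which proves (a). Repair them in the following order, skipping any that is not in transit.

(i) *A row $i\in\{s,s'\}$ sitting at $u$.* Let $d$ be its end in $(u,w]\subset J_t$. Use $(i,d),(t,u)\to(i,u),(t,d)$.

(ii) *The row $g_e$ sitting at $x_b$.* Use $(g_e,x_{e-1}),(r,x_b)\to(g_e,x_b),(r,x_{e-1})$. Neither cell was removed in (i), since neither lies in a loop row or in column $u$.

(iii) *The row $q$ sitting at $z$.* Both cells of $H$ in row $q$ are still present. The cell $(g_{a+1},z)$ belongs to $H$ and survives (i). It equals $(r,z)$ if $a=b$. If (ii) removed it, then (ii) created $(r,z)$. So some cell $(g,z)$ is present, where either $g=r$, or $g=g_{a+1}$ and $a<b$.

In either case $J_g$ contains an end $d$ of $q$. For $g=r$, this holds because every loop row has an end in $[u,w]$. In the other case $J_g$ contains $[x_0,z]$ or $[z,w]$, and $q$ has an end in each of these. Use $(q,d),(g,z)\to(q,z),(g,d)$.

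This proves (b). ∎

### 3.2 Proof of Theorem 1.2

Identify a permutation with its $n$ cells. For $\pi,\rho\in S_A$, the multiset $H=\pi+\rho$ consists of doubled cells and disjoint circuits. For a circuit $\Gamma$, let $\pi^\Gamma$ agree with $\rho$ on the rows of $\Gamma$ and with $\pi$ elsewhere.

Choose $\pi$ and $\rho$ independently and uniformly. Given $H$, the permutation $\pi$ is uniform on a cube with one coordinate per circuit, and $\rho$ is the opposite corner. The Efron–Stein inequality on this cube gives

$$E\big[(f(\pi)-f(\rho))^2\mid H\big]\le4\operatorname{Var}(f(\pi)\mid H)\le\sum_\Gamma E\big[(f(\pi)-f(\pi^\Gamma))^2\mid H\big].$$

Therefore

$$\operatorname{Var}f\le\frac1{2R_n^2}\sum_{(\pi,\rho,\Gamma)}\big(f(\pi)-f(\pi^\Gamma)\big)^2.\tag{3.4}$$

For each triple, join $\pi$ to $\pi^\Gamma$ by the path of Lemma 3.1, keeping the other rows fixed. Erase closed portions of the path, so that no move is repeated. We claim that a given move $\eta\to\eta'$ is used by at most $32n^6R_{n-1}$ triples.

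There are two choices for the runner $r$. Put $j=\eta(r)$. By (b), at most three exchanges turn $H$ into a multiset $H'$ containing the $n-1$ cells of $\eta$ outside row $r$. All cells of $H'$ are ones of $A$, and every row and column has two of them.

Remove those $n-1$ cells from $H'$. The remainder has two cells in row $r$, two in column $j$, and one in every other row and column. Delete a cell $(r,l)$ and then a remaining cell $(g,j)$. What is left is a set $W$ of $n-1$ non-attacking rooks, with empty row $g$ and empty column $l$. Thus $\eta$, $r$ and $W$ determine $H'$, and there are at most $2R_{n-1}$ possibilities for $H'$.

An exchange is undone by naming two cells. Allowing also for no exchange, there are at most $\binom{2n}2+1\le2n^2$ options each time. This leaves at most $16n^6R_{n-1}$ possibilities for $H$.

Given $H$, the circuit $\Gamma$ is the one containing the switched rows. Off $\Gamma$ we have $\pi=\eta$, on $\Gamma$ there are two choices for $\pi$, and $\rho=H-\pi$. The claim follows.

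Now apply the Cauchy–Schwarz inequality along each path in (3.4):

$$\operatorname{Var}f\le\frac1{2R_n^2}\cdot\frac{n^3}2\cdot32n^6R_{n-1}\sum_{(\eta,\eta')}\big(f(\eta)-f(\eta')\big)^2\le8n^{11}\frac{R_{n-1}}{R_n}\,\mathcal E(f).\qquad∎$$

### 3.3 An example with slow mixing

In this example one long interval must cross a region where $\mu$ is very small.

**Proof of Theorem 1.3** Give each integer $x$ with $|x|\le k$ the mass $\mu(x)=2^{|x|-k-3}$. Put the remaining mass, which exceeds $1/2$, at $k+1$. Take the following rows:

- one *long row*, with interval $[-k,k]$;
- for $1\le x\le k$, a group of $m_x=1000x^6$ rows with interval $[x-1,x]$, and a mirror group with interval $[-x,-x+1]$;
- enough rows with interval $[k+1,k+2]$ to make $n$ in all.

This is possible if $n\ge2001k^7$. Since $n\le 2^k$,

$$N\le2n+2^{k+3}\Big(1+2\sum_x m_x2^{-x}\Big)=O(2^k).$$

Let $B_{\pm x}$ count the rows of group $\pm x$ whose observed value is $\pm x$. Each count is Binomial$(m_x,2/3)$. By Chebyshev's inequality, with probability at least $1/2$,

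$$|B_{\pm x}-\tfrac23m_x|\le\frac{m_x}{20x^2}\quad\text{for all }x\text{ and both signs}.$$

Work on this event. Let $Q(z)$ count the permitted permutations that give the long row the value $z$. In such a permutation, counting the values in $[x,k]$ shows that exactly $b_x-1\{z\ge x\}$ rows of group $x$ receive the value $x$. Here $b_x\in\{B_x,B_x+1\}$ depends only on the data. The mirror groups behave in the same way.

Conversely, every assignment of permitted values with these counts reproduces the observed multiset of values. Each such assignment arises from the same number of permutations. Hence

$$Q(z)\propto\prod_{x=1}^k\binom{m_x}{b_x-1\{z\ge x\}}\binom{m_x}{b_{-x}-1\{z\le-x\}}.$$

It follows that $Q(0)>0$ and

$$\frac{Q(\pm k)}{Q(0)}=\prod_{x=1}^k\frac{b_{\pm x}}{m_x-b_{\pm x}+1}\ge\prod_{x=1}^k2\Big(1-\frac1{4x^2}\Big)\ge2^{k-1}.$$

Let $f$ indicate that the long row has a positive value. Then $\operatorname{Var}f\ge2^{k-2}Q(0)/R_n$. A switch can raise $f$ only if the long row has value $0$ and its partner is one of the $1000$ rows with interval $[0,1]$. So $\mathcal E(f)\le1000\,Q(0)/(\binom n2R_n)$, and $t_{\rm rel}\ge\binom n22^k/4000$. ∎

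**Remark 3.1** Theorem 1.1 fails for arcs on a circle. Let $\mu$ be uniform on three points, and let each two-point subset be the truncation set for $n/3$ rows. Then $N=3n/2$. No switch changes the table of truncation set against value. When all six possible cells are occupied, a permitted three-cycle does change it. So the chain is disconnected with probability tending to one.

## 4 An application to biased sampling

Many detectors fade out gradually. Suppose a value $y$ is recorded for unit $i$ with probability $w_i(y)$, so that the null hypothesis is the model of Lemma 2.1. The permutation law is now $\omega(\pi)/R_n$. Tenzer, Mandel and Zuk (2022) sample it by the Metropolis chain, which proposes a uniform switch $\eta\to\eta'$ and accepts with probability $\min(1,\omega(\eta')/\omega(\eta))$. A law of the same form underlies the conditional permutation test of Berrett et al. (2020).

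Call a function or a row *unimodal* if its value at any point between two others is at least the smaller of their values.

**Theorem 4.1** *Let $n\ge4$. If $A$ has entries in $[0,1]$, unimodal rows and $R_n>0$, then the Metropolis chain on the permutations of positive weight has*

$$t_{\rm rel}\le840\,n^9R_{n-4}/R_n.$$

*In the model of Lemma 2.1, with unimodal functions $w_i$ on the line, $E\,t_{\rm rel}\le2n^9N^4$.*

**Proof** In the Dirichlet form (1.1), replace $|S_A|$ by $R_n$ and weight each term by $\min(\omega(\eta),\omega(\eta'))$. The product $\omega(\pi)\omega(\rho)=\omega(H)$ depends only on $H$, so (3.4) holds with each term weighted by $\omega(H)$. Use the same paths as before. By unimodality, they visit only permutations of positive weight.

Fix a move, and let $\eta$ be the lighter of its two permutations. For a triple using this move, choose a set $T$ of four rows containing all the rows in transit in $\eta$. This is possible by Lemma 3.1(a).

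Remove from $H$ the cells of $\eta$ outside $T$, and the lighter cell in each row of $T$. By unimodality, the removed cells have weight at most $\omega(\eta)$. One cell remains in each row, and only the columns $\eta(T)$ can be used twice. Deleting four more suitable cells leaves a non-attacking set $W$ of size $n-4$. Since all entries are at most one,

$$\omega(H)\le\omega(\eta)\,\omega(W).$$

Given $\eta$, $T$ and $W$, eight cells of $H$ are unknown. Their rows and their columns are known, so there are at most $8!$ choices for $H$. As before, each $H$ gives at most two triples. The triples using the move therefore have total weight at most

$$2\cdot8!\binom n4\omega(\eta)R_{n-4}\le3360\,n^4\omega(\eta)R_{n-4}.$$

The last step of Section 3.2 now gives the first claim. Lemma 2.1 with $k=4$ gives the second. ∎

**Remark 4.1** In the model of Lemma 2.1, the observed pairing $\pi_0$ satisfies $E[R_n/\omega(\pi_0)]\le n!$, by the same integration. So, with high probability, an extra factor of order $n\log n$ gives convergence in total variation for the lazy chain started at the data.

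## 5 Kendall's tau

Theorem 1.1 covers all statistics and all null models at once. For one statistic and one population, much less time is needed. Diaconis, Graham and Holmes asked for the permutation law of Kendall's tau under two-sided truncation, and proposed one step of the switch chain as an exchangeable pair for Stein's method. We follow that proposal. Martin and Betensky (2005) derived the unconditional normal limit for the version of tau restricted to comparable pairs.

Let $\xi_i=(X_i,Y_i)$ be independent with a fixed law $P$, under which $Y$ given $X=x$ has law $\mu(\,\cdot\mid I(x))$ for an interval $I(x)$. For a bounded symmetric kernel $\kappa$, put

$$T_n=\sqrt n\;\operatorname{avg}\kappa(\xi_i,\xi_j),$$

where avg denotes the average over $i<j$. Kendall's tau corresponds to $\kappa=\operatorname{sign}((x-x')(y-y'))$.

Let $\tau_{ij}$ exchange $Y_i$ and $Y_j$ if this is permitted, and do nothing otherwise. It is an involution preserving $P^n$. Write $\nabla_{ij}f=f-f\circ\tau_{ij}$. For $\psi\in L^2(P)$, put $\psi_{ij}=\nabla_{ij}(\psi(\xi_i)+\psi(\xi_j))$. Let

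$$\mathcal N=\{\psi:\psi_{12}=0\text{ a.s.}\},\qquad\phi(\xi_1)=2\big(E[\kappa(\xi_1,\xi_2)\mid\xi_1]-E\kappa\big),$$

and let $\sigma\ge0$ be the distance from $\phi$ to $\mathcal N$ in $L^2(P)$.

**Theorem 5.1** *In this setting there are random centerings $C_n$, the same for all permitted pairings, with the following property. Run the lazy chain from the observed pairing for $t_n$ steps, where $t_n/n\to\infty$, and recompute $T_n$. The conditional law of $T_n-C_n$ given the data converges weakly, in probability, to the normal law with mean $0$ and variance $\sigma^2$. The same holds for a uniform choice from $S_A$.*

**Proof** Define $B\psi(\xi_1)=E[\psi_{12}\mid\xi_1]$. Since $\psi_{12}$ is symmetric in its arguments and odd under $\tau_{12}$,

$$\langle\chi,B\psi\rangle=\tfrac14E[\chi_{12}\psi_{12}].\tag{5.5}$$

So $B$ is bounded and self-adjoint with kernel $\mathcal N$. Thus the functions $B\psi$ with $\psi$ bounded are dense in $\mathcal N^\perp$. Constants lie in $\mathcal N$, so functions in $\mathcal N^\perp$ have mean zero.

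Write $S(\chi)=n^{-1/2}\sum\chi(\xi_i)$. Decompose $\phi=\phi^0+\phi^1$ along $\mathcal N\oplus\mathcal N^\perp$, and set $C_n=ET_n+S(\phi^0)$. Almost surely this is unchanged by every sequence of switches, so it is constant on $S_A$. Hoeffding's (1948) projection gives

$$T_n-C_n=S(\phi^1)+o(1)\quad\text{in }L^2.$$

The lazy chain acts on $L^2(P^n)$ as a self-adjoint operator $L$ with spectrum in $[0,1]$. Let $Z$ be standard normal and let $g$ be smooth with compact support. It suffices to show that

$$\|L^{t_n}g(T_n-C_n)-Eg(\sigma Z)\|_2\to0.\tag{5.6}$$

This also covers the uniform choice, because the norm is nonincreasing in the number of steps and $L^t$ tends to the average over $S_A$.

If $\sigma=0$, then (5.6) is immediate. Otherwise, approximate $\phi^1$ by a nonzero $\chi=B\psi$ with $\psi$ bounded. Replace $T_n-C_n$ by $S=S(\chi)$ and $\sigma$ by $s=\|\chi\|_2$. Since $L$ is a contraction, this changes the norm in (5.6) by at most $2\|g'\|_\infty\|\phi^1-\chi\|_2+o(1)$. So it is enough to treat $S$ and $s$.

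Put $\bar g=g-Eg(sZ)$. Stein's equation $s^2F'(x)-xF(x)=\bar g(x)$ has a solution with $F$, $F'$ and $F''$ bounded (Stein, 1986). Hoeffding's projection also gives $S=\frac{\sqrt n}2\operatorname{avg}\psi_{ij}+o(1)$ in $L^2$. Therefore, uniformly over functions $f$ of the data with $\|f\|_\infty\le\|\bar g\|_\infty$,

$$E[f\,SF(S)]=\frac{\sqrt n}4\operatorname{avg}E\Big[\psi_{ij}\Big(f\,\nabla_{ij}F(S)+F(S\circ\tau_{ij})\,\nabla_{ij}f\Big)\Big]+o(1).$$

Taylor's formula gives $\nabla_{ij}F(S)=n^{-1/2}\chi_{ij}F'(S)+O(1/n)$. By (5.5), $\frac14\operatorname{avg}\psi_{ij}\chi_{ij}\to s^2$ in $L^2$. So the first term is $s^2E[fF'(S)]+o(1)$.

For the second term, use the Cauchy–Schwarz inequality and the identity $\operatorname{avg}E(\nabla_{ij}f)^2=4\langle f,(I-L)f\rangle$. Together these give

$$|E[f\,\bar g(S)]|\le o(1)+O\Big(\sqrt{n\langle f,(I-L)f\rangle}\Big).$$

Take $f=L^{2t_n}\bar g(S)$. The left side becomes $\|L^{t_n}\bar g(S)\|_2^2$. Since $\lambda^{4t}(1-\lambda)\le1/(4t)$ on $[0,1]$, the right side is $o(1)+O(\sqrt{n/t_n})$. This proves (5.6). ∎

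**Remark 5.1** Efron and Petrosian (1999) sum Kendall's kernel only over pairs that may be switched. The resulting kernel is odd under $\tau_{12}$, so $E\kappa=0$ and $\phi\perp\mathcal N$. In that case $C_n=0$ and $\sigma^2=E\phi^2$. The chain, the exact permutation law and the unconditional null law then all have the same limit.
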